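# Testing inverse problems: a short proof that the direct approach suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider signal detection in the ill-posed model $Y=Tf+\sigma\xi$, with $f$ in an ellipsoid. Laurent, Loubes and Marteau proved that, in four standard regimes, every test that is minimax for the direct problem is minimax for the inverse problem, and that the converse fails. We give a short, self-contained proof of both statements. It computes neither minimax rate, and it uses one cut-off and one unweighted chi-square test for all four regimes. The counterexample to the converse is the product of this test with one of its translates.

## 1 Introduction

In a statistical inverse problem, a signal $f$ is observed through the model
$$Y=Tf+\sigma\xi,$$
where $T:\mathcal X\to\mathcal Y$ is a compact injective operator between Hilbert spaces, $\sigma$ is the noise level and $\xi$ is a Gaussian white noise. The hypotheses $f=0$ and $Tf=0$ are the same. However, the size of an alternative can be measured by $\|f\|$ (the inverse problem) or by $\|Tf\|$ (the direct problem), which gives two notions of optimal test. Minimax rates are found in [2, 4] for the direct problem and in [5, 7] for the inverse one.

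The main theorem of Laurent, Loubes and Marteau [6, Theorem 3.1] says that, on ellipsoids, direct optimality implies inverse optimality, and not conversely. Their proof of the implication starts from the explicit rates of both problems. It matches them through a truncation inequality, with a separate cut-off and computation in each of four regimes. Their counterexample rests on exponential deviation bounds for weighted chi-square statistics, and is written out for mildly ill-posed problems.

Marteau and Mathé [8, Theorem 4.1] later explained the implication by interpolation. Their result converts a direct separation rate into an inverse one, which must then be compared with the inverse minimax rate. Autin, Clausel, Freyermuth and Marteau [1] compare the maxisets of two particular chi-square tests. Schluttenhofer and Johannes [9] give conditions under which a particular direct test is optimal.

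The proof below rests on two observations. First, the theorem needs only one inequality between the two rates, and this inequality can be obtained without knowing either of them. Second, a good test can be made blind at a chosen point by multiplying it by its own translate, so no weighted statistic has to be studied. The other ingredients are classical and are proved here: the chi-square test and the random-sign lower bound of [2, 4, 7], and the truncation inequality of [6, Lemma 3.2].

Section 2 describes the two testing problems. The theorem is stated in Section 3, and the tests are introduced in Section 4. Section 5 contains some remarks, and all proofs are gathered in Section 6.

## 2 Signal detection: the direct and the inverse framework

Let $(b_j,\psi_j,\phi_j)_{j\ge1}$ be a singular value decomposition of $T$, so that $T\phi_j=b_j\psi_j$ with $b_j>0$. We take $\mathcal Y$ to be the closure of the range of $T$. With $\theta_j=\langle f,\phi_j\rangle$, the observations are
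$$Y_j=b_j\theta_j+\sigma\epsilon_j,\qquad j\ge1,\tag{1}$$
where the $\epsilon_j$ are independent standard Gaussian variables and $0<\sigma<1$. Their law is denoted by $P_f$.

Given $R>0$ and a positive non-decreasing sequence $(a_j)$, set
$$\mathcal E=\Big\{f\in\mathcal X:\ \sum_{j\geq 1}a_j^2\theta_j^2\le R^2\Big\}.$$
Then $T\mathcal E$ is the ellipsoid of $\mathcal Y$ with radius $R$ and weights $c_j=a_j/b_j$. These two sets are written $\mathcal E^{\mathcal X}_{a,2}(R)$ and $\mathcal E^{\mathcal Y}_{c,2}(R)$ in [6].

Fix $\alpha,\beta\in(0,1)$. A level-$\alpha$ test is a measurable function $\Phi(Y)\in\{0,1\}$ with $P_0(\Phi=1)\le\alpha$. We say that $\Phi$ *detects* $f$ if $P_f(\Phi=0)\le\beta$. The minimax rates for $H_0^{IP}:f=0$ on $\mathcal E$ and for $H_0^{DP}:Tf=0$ on $T\mathcal E$ are
$$\begin{aligned}
\rho_{IP}&=\inf\{r>0:\text{ some level-}\alpha\text{ test detects every }f\in\mathcal E\text{ with }\|f\|\ge r\},\\
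\rho_{DP}&=\inf\{r>0:\text{ some level-}\alpha\text{ test detects every }f\in\mathcal E\text{ with }\|Tf\|\ge r\}.
\end{aligned}$$
Note that $\rho_{IP}\le R/a_1$, since no element of $\mathcal E$ has a larger norm.

Tests and rates depend on $\sigma$. A level-$\alpha$ test is *minimax for $H_0^{IP}$* if there is a constant $C\ge1$, independent of $\sigma$, such that it detects every $f\in\mathcal E$ with $\|f\|\ge C\rho_{IP}$. It is *minimax for $H_0^{DP}$* if the same holds with the condition $\|Tf\|\ge C\rho_{DP}$.

We write $u\lesssim v$ if $u\le Kv$ for a constant $K$ depending only on $(a_j)$, $(b_j)$, $R$, $\alpha$ and $\beta$. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

## 3 Testing under smoothness constraints

The four regimes of [6] are listed in Table 1, where $t,\gamma,\nu$ are positive constants.

| | Mildly ill-posed: $b_k\asymp k^{-t}$ | Severely ill-posed: $b_k\asymp e^{-\gamma k}$ |
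|---|---|---|
| $a_k\asymp k^s$ | $s>0$ | $s>0$ |
| $a_k\asymp\exp(\nu k^s)$ | $s>0$ | $0<s<1$ |

Table 1: *The four regimes.*

In all of them,
$$b_k\to0\qquad\text{and}\qquad b_j\lesssim b_k\ \text{ for } j\ge k.\tag{2}$$

**Theorem 3.1** (Laurent, Loubes and Marteau [6]). *Consider model (1) in any of the regimes of Table 1.*

*(i) Every level-$\alpha$ test that is minimax for $H_0^{DP}$ on $T\mathcal E$ is minimax for $H_0^{IP}$ on $\mathcal E$.*

*(ii) If $\alpha+\beta<1$, some level-$\alpha$ test is minimax for $H_0^{IP}$ on $\mathcal E$ but not for $H_0^{DP}$ on $T\mathcal E$.*

The condition $\alpha+\beta<1$ is implicit in [6], and (ii) is false without it. Indeed, if $\alpha+\beta\ge1$, the size-$\alpha$ test that rejects for large $|Y_1|$ has power at least $\alpha\ge1-\beta$ everywhere. Both rates then vanish, and the two notions of minimaxity coincide. In particular (i) is trivial in that case, so we assume $\alpha+\beta<1$ from now on.

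Apart from (2), the regime enters only through the following lower bound.

**Lemma 3.2.** *For all $k\ge1$ and $0<\sigma<1$,*
$$\rho_{IP}^2\gtrsim\min\big(\sigma^2\sqrt k\,b_k^{-2},\ a_k^{-2}\big).$$

We place the cut-off where the two terms cross, up to a constant:
$$m=\max\big\{k\ge1:\ \sigma^2\sqrt k\,b_k^{-2}\le c_1^2\,a_k^{-2}\big\}.\tag{3}$$
This set contains $1$ because $\sigma<1$, and it is finite because $b_k\to0$. It contains any given $k$ once $\sigma$ is small, so $m\to\infty$ as $\sigma\to0$. Both parts of the theorem will follow from the inequality $\rho_{DP}\lesssim b_m\rho_{IP}$.

## 4 A finite dimensional test and its translates

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\phi_1,\dots,\phi_m)$. The usual chi-square test on the first $m$ observations is
$$\Psi=\mathbf 1_{\{S>\sqrt{2m/\alpha}\}},\qquad S=\sum_{j=1}^m\big(\sigma^{-2}Y_j^2-1\big).$$

**Lemma 4.1.** *The test $\Psi$ has level $\alpha$. There is a constant $\kappa=\kappa(\alpha,\beta)$ such that $P_f(\Psi=0)\le\beta/2$ for every $f\in\mathcal X$ with $\|T\Pi f\|^2\ge\kappa\sigma^2\sqrt m$.*

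Given $h\in\mathcal X$, consider the test
$$\Psi_h(Y)=\Psi(Y)\,\Psi(Y-Th),$$
which rejects only when both "$f=0$" and "$f=h$" are rejected. It is an intersection–union test in the sense of Berger [3], and it has level $\alpha$ because $\Psi_h\le\Psi$. Under $P_f$, the sequence $Y-Th$ has law $P_{f-h}$. Hence
$$P_f(\Psi_h=0)\le P_f(\Psi=0)+P_{f-h}(\Psi=0),\tag{4}$$
$$P_h(\Psi_h=0)\ge P_0(\Psi=0)\ge1-\alpha>\beta.\tag{5}$$
By (5), $\Psi_h$ does not detect $h$. The test required in (ii) will be $\Psi_h$ with $h=\rho_{IP}\,\phi_1$.

## 5 Concluding remarks

The proof uses Table 1 only through (2) and property (6) below. The theorem therefore holds for all positive sequences with these two properties and with $(a_j)$ non-decreasing.

Property (6) is related to the condition $\sqrt k\lesssim b_k^2\big(\sum_{j\le k}b_j^{-4}\big)^{1/2}$ of [1, Proposition 4.1], where the direct and inverse radii are also linked by the singular value at the cut-off. That condition fails for severely ill-posed problems. Allowing indices slightly beyond $k$ brings these problems into the same argument as the mild ones.

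Our test for (ii) is built for the purpose. We do not reprove the additional information in the proof of [6], that the usual weighted chi-square test is itself a counterexample.

## 6 Proofs

### 6.1 A technical tool

For every $k\ge1$ there is a set $J$ of indices, of finite cardinality $n\ge1$, such that
$$a_j\lesssim a_k\qquad\text{and}\qquad b_j^4\lesssim\frac nk\,b_k^4\qquad\text{for all }j\in J.\tag{6}$$

For a mildly ill-posed problem, take $J=\{j:k/2<j\le k\}$. Then $n\ge k/2$, $a_j\le a_k$ and $b_j\lesssim b_k$.

For a severely ill-posed problem, take the single index $j=k+\lceil(\log k)/(4\gamma)\rceil$, so that $b_j^4\lesssim b_k^4/k$. If $a_k\asymp k^s$, then $a_j\lesssim a_k$ because $j\lesssim k$. If $a_k\asymp\exp(\nu k^s)$ with $s<1$, then $a_j\lesssim a_k$ because $j^s-k^s\le sk^{s-1}(j-k)$ is bounded.

### 6.2 Proof of Lemma 4.1

Under $P_f$, the statistic $S$ has mean $\mu=\|T\Pi f\|^2/\sigma^2$ and variance $2m+4\mu$. Chebyshev's inequality gives $P_0(\Psi=1)\le\alpha$.

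Let $\kappa=\max\big(2\sqrt{2/\alpha},\,48/\beta\big)$. If $\mu\ge\kappa\sqrt m$, the threshold of $\Psi$ is at most $\mu/2$, and Chebyshev's inequality gives
$$P_f(\Psi=0)\le\frac{2m+4\mu}{(\mu/2)^2}\le\frac8{\kappa^2}+\frac{16}\kappa\le\frac\beta2.\qquad\square$$

### 6.3 Proof of Lemma 3.2

Take $J$ and $n$ as in (6). Let $r^2=\delta\min(\sigma^2\sqrt k\,b_k^{-2},a_k^{-2})$, with $\delta>0$ to be chosen, and consider the signals
$$f_\omega=\frac r{\sqrt n}\sum_{j\in J}\omega_j\phi_j,\qquad\omega\in\{-1,1\}^J.$$
They all have norm $r$. With $u_j=b_jr/(\sigma\sqrt n)$, property (6) gives
$$\sum_{j\in J}a_j^2\,\frac{r^2}n\lesssim a_k^2r^2\le\delta,\qquad\qquad\sum_{j\in J}u_j^4\lesssim\frac{b_k^4r^4}{k\sigma^4}\le\delta^2.$$

The uniform mixture of the laws $P_{f_\omega}$ has density $L=\prod_{j\in J}e^{-u_j^2/2}\cosh(u_jY_j/\sigma)$ with respect to $P_0$, and
$$E_0L^2=\prod_{j\in J}\cosh(u_j^2)\le\exp\Big(\frac12\sum_{j\in J}u_j^4\Big).$$
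We can therefore fix $\delta$, independently of $k$ and $\sigma$, so that every $f_\omega$ lies in $\mathcal E$ and $E_0L^2-1<(1-\alpha-\beta)^2$. Any level-$\alpha$ test $\Phi$ then satisfies
$$2^{-n}\sum_\omega P_{f_\omega}(\Phi=1)=E_0[L\Phi]\le\alpha+E_0|L-1|\le\alpha+\sqrt{E_0L^2-1}<1-\beta.$$
So $\Phi$ fails to detect some $f_\omega$, and $\rho_{IP}\ge r$. $\square$

### 6.4 Proof of Theorem 3.1

Write $\rho=\rho_{IP}$. By the definition (3) of $m$, Lemma 3.2 at $k=m$ and at $k=m+1$ gives, respectively,
$$\sigma^2\sqrt m\lesssim b_m^2\rho^2\qquad\text{and}\qquad a_{m+1}^{-1}\lesssim\rho.\tag{7}$$
Every $g\in\mathcal E+\mathbb R\phi_1$ thus satisfies $\|g-\Pi g\|\le R/a_{m+1}\lesssim\rho$. By (2), we also have $\|T(g-\Pi g)\|\lesssim b_m\|g-\Pi g\|$ and $\|T\Pi g\|\gtrsim b_m\|\Pi g\|$. So there is a constant $K\ge1$, independent of $\sigma$, such that for all these $g$,
$$\|T\Pi g\|\ge\|Tg\|-Kb_m\rho,\tag{8}$$
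$$\|T\Pi g\|\ge K^{-1}b_m\big(\|g\|-K\rho\big).\tag{9}$$
Enlarging $K$ if necessary, Lemma 4.1 and the first bound in (7) give
$$\|T\Pi g\|\ge Kb_m\rho\ \Longrightarrow\ P_g(\Psi=0)\le\beta/2.\tag{10}$$
By (8) and (10), $\Psi$ detects every $f\in\mathcal E$ with $\|Tf\|\ge2Kb_m\rho$. Therefore
$$\rho_{DP}\le2Kb_m\rho.\tag{11}$$

*Proof of (i).* Let $\Phi$ be minimax for $H_0^{DP}$, with constant $C$. If $f\in\mathcal E$ and $\|f\|\ge(2CK^2+K)\rho$, then (9) and (11) give
$$\|Tf\|\ge\|T\Pi f\|\ge2CKb_m\rho\ge C\rho_{DP},$$
so $\Phi$ detects $f$. Thus $\Phi$ is minimax for $H_0^{IP}$.

*Proof of (ii).* Let $h=\rho\,\phi_1$, which lies in $\mathcal E$ because $\rho\le R/a_1$. If $f\in\mathcal E$ and $\|f\|\ge(K^2+K+1)\rho$, then $f$ and $f-h$ both belong to $\mathcal E+\mathbb R\phi_1$ and have norm at least $(K^2+K)\rho$. By (9) and (10), each term on the right of (4) is at most $\beta/2$. So $\Psi_h$ detects $f$, and $\Psi_h$ is minimax for $H_0^{IP}$.

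On the other hand, $b_m\to0$ as $\sigma\to0$. Whatever the constant $C$, (11) shows that for $\sigma$ small enough,
$$\|Th\|=b_1\rho\ge2CKb_m\rho\ge C\rho_{DP}.$$
By (5), $\Psi_h$ does not detect $h$. Hence $\Psi_h$ is not minimax for $H_0^{DP}$. $\square$
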